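\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\bu}{\mathfrak{b}}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\LARGE Scale-Free W-GAN-Based Estimation\\[4pt] Under Wasserstein Contamination}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
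Under Wasserstein contamination, every observation may be displaced, subject to a budget $\epsilon$ on the mean displacement. Liu and Loh bounded the error of a Wasserstein GAN (W-GAN) in this model, measured over one fixed class of neural networks. We introduce a penalized W-GAN and strengthen their theorem in three ways: the ambient dimension becomes an effective dimension, a single estimator is accurate at all weight scales and depths, and each network pays for contamination only through its true Lipschitz constant. At fixed depth, the bound is optimal for every covariance spectrum. It yields optimal estimation of an arbitrary Gaussian in the Wasserstein distance itself, covariance estimation with no eigenvalue constraints, and optimal rates for dense and sparse linear regression. This answers the three questions that Liu and Loh left open.
\end{abstract}

\section{Introduction}

A robust estimator should remain accurate when the data come from a distribution that is only close to the assumed model. We measure closeness by the Wasserstein distance, so that an adversary can move all of the observations a little or a few of them a long way.

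Liu and Loh~\cite{LL} approached this problem with a W-GAN~\cite{ACB}. Their discriminator class $\D(B,L)$ consists of networks of depth $L$ whose first-layer weights have norm at most $B$. Their main theorem applies to any family $\{P_\theta\}$ on $\R^p$ and gives, with probability $1-\delta$,
\begin{equation}\label{old}
\sup_{f\in\D(B,L)}|\E_{\theta^*}f-\E_{\wh\theta}f|\le C\Big(2^L\sqrt{\frac pn}+\sqrt{\frac{\log(1/\delta)}n}\Big)+\frac B2\epsilon .
\end{equation}
To apply it to covariance estimation and regression, they chose $B$ using known bounds on the parameters. They asked whether those bounds can be dropped, whether a W-GAN can be optimal for regression, and what happens in sparse regression.

We construct one estimator, which uses no knowledge of $\epsilon$ or of the scale of the data, such that \emph{for all $B$, all $L$ and all $f\in\D(B,L)$ simultaneously},
\begin{equation}\label{new}
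|\E_{\theta^*}f-\E_{\wh\theta}f|\le C\sqrt{\frac{\min\{p,\ d_*(B)+\sqrt nB\epsilon\}+L+\log(e/\delta)}{n}}+2\Lip(f)\,\epsilon .
\end{equation}
Here $d_*(B)=\sum_j\min\{1,B^2\lambda_j\}$ if the clean distribution has covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The theorem itself assumes no moments. Since $\Lip(f)\le B/4$, the bound~\eqref{new} implies~\eqref{old}, including its coefficient on $\epsilon$. It remains informative when $p\gg n$, and it extends to sums of networks of different scales.

Each of the three improvements has a consequence. The effective dimension gives dimension-free rates for means, covariances and prediction. Uniformity in $B$ removes the constraints on the parameter space. The true Lipschitz constant lets us pass from neural network distances to the Wasserstein distance without losing a factor $\sqrt p$: for any Gaussian, possibly singular, we obtain the optimal error $(\sum_j j\lambda_j/n)^{1/2}+\epsilon$. In the regression setting of~\cite{LL}, the error bound improves from $(p/n)^{1/4}+\sqrt\epsilon$ to the optimal $\sqrt{p/n}+\epsilon$.

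Section~\ref{sec:back} defines the estimator and reviews earlier work. The general upper and lower bounds are in Sections~\ref{sec:up} and~\ref{sec:low}. We apply them to location and covariance in Section~\ref{sec:cov} and to regression in Section~\ref{sec:reg}, and list open problems in Section~\ref{sec:dis}. All proofs are in the appendices.

\textbf{Notation:} The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|v\|_\Sigma^2=v^T\Sigma v$. We write $W$ and $W_2$ for the Wasserstein distances of orders 1 and 2, $\Lip(f)$ for the smallest Lipschitz constant of $f$, and $\E_\theta$ for expectation under $P_\theta$. Throughout, $\delta\in(0,1)$ and $t=\log(e/\delta)$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal unless stated otherwise.

\section{Background}\label{sec:back}

We begin with the model and the discriminators, and then describe the new objective.

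\subsection{Robust estimation model}\label{sec:model}

Let $\{P_\theta:\theta\in\Theta\}$ be any family of distributions on $\R^p$, not necessarily parametric. We observe i.i.d.\ $X_1,\dots,X_n\sim P$, with empirical distribution $P_n$, where $W(P,P_{\theta^*})\le\epsilon$ for some $\theta^*\in\Theta$. All our theorems are stated in this model.

The network classes are those of~\cite{LL}. Let $\sigma(u)=1/(1+e^{-u})$. A first-layer unit is $x\mapsto\sigma(w^Tx+b)$ with $\|w\|\le B$ and $b\in\R$. For $L\ge2$, a network in $\D(B,L)$ has $L-2$ further layers of units $\max\{0,\sum_ia_if_i\}$ and an output $\sum_ia_if_i$. In each case the $f_i$ are units of the previous layer and $\sum_i|a_i|\le1$. The widths are arbitrary. By induction over the layers, a network $f$ with first-layer units $h_j$ satisfies
\begin{equation}\label{path}
|f(x)-f(y)|\le\sum_j\pi_j|h_j(x)-h_j(y)|\quad\text{for some }\pi_j\ge0\text{ with }\sum_j\pi_j\le1 .
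\end{equation}
In particular, $|f(x)-f(y)|\le\min\{1,B\|x-y\|/4\}$. The estimator of~\cite{LL} is
\begin{equation}\label{plain}
\wh\theta_{B,L}\in\argmin_\theta\sup_{f\in\D(B,L)}\{\E_{P_n}f-\E_\theta f\}.
\end{equation}

\subsection{A penalized W-GAN objective}

\begin{definition}
For a distribution $Q$ and $0\le m\le p$, let $T_m(Q)\in[0,\infty]$ be the infimum of $\E_Q\dist(X,V)^2$ over affine subspaces $V$ of dimension $m$. The \emph{effective dimension} of $Q$ at scale $B>0$ is
\[
d_Q(B)=\min_{0\le m\le p}\{m+B^2T_m(Q)\}.
\]
We abbreviate $d_{P_{\theta^*}}$ to $d_*$ and $d_{P_n}$ to $d_n$.
\end{definition}

We always have $d_Q(B)\le p$. If $Q$ has covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, then $T_m(Q)=\sum_{j>m}\lambda_j$ and $d_Q(B)=\sum_j\min\{1,B^2\lambda_j\}$. Thus $d_n$ can be read off from the sample covariance matrix.

Let $\mathcal G$ be the linear span of all the classes $\D(B,L)$. For a sufficiently large universal constant $C_0$, set
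\begin{align}
\pen(B,L)&=C_0\sqrt{\frac{d_n(B)+L+t}{n}},\label{pen}\\
\Pen(g)&=\inf\Big\{\sum_j|a_j|\pen(B_j,L_j):\ g=\sum_ja_jf_j,\ f_j\in\D(B_j,L_j)\Big\},\notag
\end{align}
where the sums are finite. Our estimator is
\begin{equation}\label{est}
\wh\theta\in\argmin_\theta J(\theta),\qquad J(\theta)=\sup_{g\in\mathcal G,\ \Lip(g)\le1}\big\{\E_{P_n}g-\E_\theta g-\Pen(g)\big\}.
\end{equation}
The discriminator may therefore use any 1-Lipschitz network, but is charged for the sampling error which that network could exploit. We assume that the minimum is attained. If $J$ is minimized only to within $\eta$, the upper bounds for $\wh\theta$ hold with $\epsilon+\eta$ in place of $\epsilon$.

\subsection{Related work}

Both~\eqref{plain} and~\eqref{est} descend from minimum distance estimation~\cite{DL}. The link between GANs and robustness is due to Gao et al.~\cite{Gao}, who worked in Huber's model. Zhu, Jiao and Steinhardt~\cite{ZJS} treated second moments and regression under Wasserstein contamination with moment assumptions. Chao and Dobriban~\cite{CD} found exact minimax risks for location, and for regression with perturbed responses. Nietert, Goldfeld and Shafiee~\cite{NGS} combined Wasserstein perturbations with outliers and estimated the distribution nonparametrically, with sampling error of order $n^{-1/p}$ in the full Wasserstein distance. Nietert and Kuhn~\cite{NK} obtained regret bounds of order $\epsilon^2$ times a condition number for Wasserstein-perturbed regression. For contamination by outliers, dimension-free Gaussian rates appear in~\cite{MZ}.

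Our effective dimension is a version of the margin-adapted dimension of Sabato, Srebro and Tishby~\cite{SST}. They bounded the Rademacher complexity of a single ramp unit in terms of it, up to a logarithm of $n$. Lemma~\ref{unit} uses their decomposition and removes the logarithm. The replacement of $2^L$ by an additive $L$ is not our contribution: it follows from the argument of Golowich, Rakhlin and Shamir~\cite{GRS}. Data-dependent complexity penalties are classical~\cite{Kol}, and Zhang et al.~\cite{Zha} extended GAN guarantees to the span of a discriminator class through its variation norm. Direction-dependent error bounds, as in Theorem~\ref{dir}, were developed for the mean by Lugosi and Mendelson~\cite{LM}.

\section{A general upper bound}\label{sec:up}

The following theorem is our main result, and the later upper bounds are derived from it and its structured variant.

\begin{theorem}\label{main}
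Let $\wh\theta$ be the estimator~\eqref{est}. With probability at least $1-\delta$,
\begin{equation}\label{maina}
|\E_{\theta^*}g-\E_{\wh\theta}g|\le2\Pen(g)+2\Lip(g)\,\epsilon\qquad\text{for all }g\in\mathcal G,
\end{equation}
and
\begin{equation}\label{mainb}
d_n(B)\le\min\big\{p,\ C\big(d_*(B)+t+\sqrt nB\epsilon\big)\big\}\qquad\text{for all }B>0.
\end{equation}
In particular, \eqref{new} holds for all $B>0$, $L\ge2$ and $f\in\D(B,L)$.
\end{theorem}

See Appendix~\ref{app:main} for the proof. The adversary can make the sample covariance matrix very large, yet~\eqref{mainb} shows that it has little influence on the penalty. Its contribution to~\eqref{new} is of order $(B\epsilon/\sqrt n)^{1/2}$, which is at most $\eta B\epsilon+1/(\eta\sqrt n)$ for every $\eta>0$.

Sparse and banded problems call for a restricted first layer.

\begin{theorem}\label{sparse}
Let $K$ be a union of $N$ linear subspaces of dimension at most $k$. Restrict all first-layer weights to $K$, and replace $d_n(B)$ by $k+\log N$ in~\eqref{pen}. With probability at least $1-\delta$, the resulting estimator satisfies~\eqref{maina} for all $g$ in the span of the restricted networks.
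\end{theorem}

The effective dimension also governs the original estimator, at the one scale for which it is tuned.

\begin{corollary}\label{fixed}
For fixed $B$ and $L$, with probability at least $1-\delta$, the estimator~\eqref{plain} satisfies
\[
\sup_{f\in\D(B,L)}|\E_{\theta^*}f-\E_{\wh\theta_{B,L}}f|\le C\sqrt{\frac{d_*(B)+L+t}n}+\frac B2\epsilon .
\]
\end{corollary}

To see what the true Lipschitz constant adds, define
\[
\disc(w)=\sup_{b\in\R}\big|\E_{\theta^*}\sigma(w^TX+b)-\E_{\wh\theta}\,\sigma(w^TX+b)\big|.
\]
The next corollary says that orthogonal directions share a single contamination budget, even if they are examined at different scales.

\begin{corollary}\label{frame}
Suppose~\eqref{maina} holds. For any finite family of nonzero vectors with $\sum_jv_jv_j^T\preceq I_p$ and any numbers $N_j>0$,
\[
\sum_jN_j^2\Big(\disc(v_j/N_j)-2\pen(\|v_j\|/N_j,2)\Big)_+^2\le\frac{\epsilon^2}4 .
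\]
\end{corollary}

Theorem~\ref{sparse} and both corollaries are also proved in Appendix~\ref{app:main}.

\begin{remark}\label{rootp}
A guarantee of the form~\eqref{old} has no such consequence, even if it holds for all $B$ and $L$. By~\eqref{path}, the expectations of any $f\in\D(B,L)$ under $\N(0,I_p)$ and $\N(0,(1+\epsilon)^2I_p)$ differ by at most $B\epsilon/4$. The Wasserstein distance between these distributions is of order $\sqrt p\,\epsilon$.
\end{remark}

\section{A general lower bound}\label{sec:low}

For fixed depth and confidence level, the rate above cannot be improved for any spectrum or any scale.

\begin{theorem}\label{lower}
Fix $B>0$, $\epsilon\ge0$ and $\Sigma\succeq0$ with eigenvalues $\lambda_j$, and let $d=\sum_j\min\{1,B^2\lambda_j\}$. For every distribution-valued estimator $\wh P$, there are a distribution $P^*$ with covariance $\Sigma$ and a distribution $P$ with $W(P,P^*)\le\epsilon$ such that
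\[
\PP\bigg(\sup_{f\in\D(B,2)}|\E_{P^*}f-\E_{\wh P}f|\ge c\min\Big\{1,\sqrt{\frac dn}+B\epsilon\Big\}\bigg)\ge c .
\]
\end{theorem}

We prove this in Appendix~\ref{app:lower}.

\section{Location and covariance matrix estimation}\label{sec:cov}

In this section the model is any family of Gaussian distributions, for instance all of them. We write $P_{\theta^*}=\N(\mu,\Sigma)$ and $P_{\wh\theta}=\N(\wh\mu,\wh\Sigma)$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$ of $\Sigma$ are unrestricted and unknown. Put
\begin{equation}\label{at}
\alpha_m=\sqrt{\frac{m+t}n},\qquad\tau_m=\sqrt{\frac{\sum_{j>m}\lambda_j}n}+\epsilon .
\end{equation}

\subsection{Parameter estimation}

\begin{theorem}\label{dir}
With probability at least $1-\delta$, for all $v\in\R^p$ and all $0\le m\le p$ with $m+t\le cn$, the estimator~\eqref{est} satisfies
\[
e(v):=|v^T(\wh\mu-\mu)|+\big|\|v\|_{\wh\Sigma}-\|v\|_\Sigma\big|\lesssim\alpha_m\|v\|_\Sigma+\tau_m\|v\| .
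\]
\end{theorem}

The proof is in Appendix~\ref{app:dir}. The choice $m=0$ requires only $t\le cn$ and gives
\[
\|\wh\mu-\mu\|\lesssim\omega,\qquad\|\wh\Sigma-\Sigma\|\lesssim\|\Sigma\|^{1/2}\omega+\omega^2,\qquad\text{where }\omega=\sqrt{\frac{\tr\Sigma+t\|\Sigma\|}n}+\epsilon .
\]
The corresponding bound in \cite[Theorem 9]{LL} involves $p$ and needs known upper and lower bounds on the eigenvalues.

\begin{remark}
For the estimator of Theorem~\ref{sparse}, the same proof gives $e(v)\lesssim\alpha\|v\|_\Sigma+\epsilon\|v\|$ for all $v\in K$, provided $\alpha^2=(k+\log N+t)/n\le c$. The proof also covers elliptical models $\mu+\Sigma^{1/2}Z$ with a fixed nonzero spherically symmetric $Z$. There $T_m(P_{\theta^*})$ replaces the sum in~\eqref{at}, the constants depend on the law of $Z_1$, and the case $m=p$ needs no moments.
\end{remark}

\subsection{Estimation in Wasserstein distance}

The same estimator recovers the whole distribution in the metric that defines the contamination, and even in $W_2$.

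\begin{theorem}\label{wass}
Suppose $p+t\le cn$. With probability at least $1-\delta$, the estimator~\eqref{est} satisfies
\[
W(P_{\wh\theta},P_{\theta^*})\le W_2(P_{\wh\theta},P_{\theta^*})\lesssim\sqrt{\frac1n\sum_{j=1}^p(j+t)\lambda_j}+\epsilon .
\]
\end{theorem}

\begin{theorem}\label{wasslow}
Let $n\ge p$, and fix $\Sigma_0\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. For every estimator $\wh P$, there are $P^*=\N(\mu,\Sigma)$ with $\Sigma\preceq\Sigma_0$ and $P$ with $W(P,P^*)\le\epsilon$ such that
\[
\PP\bigg(W(\wh P,P^*)\ge c\Big(\sqrt{\tfrac1n\textstyle\sum_jj\lambda_j}+\epsilon\Big)\bigg)\ge c .
\]
\end{theorem}

These results are proved in Appendices~\ref{app:wass} and~\ref{app:wasslow}. For fixed $\delta$ they match for every spectrum. The factor $\sqrt p$ of Remark~\ref{rootp} is avoided by means of Corollary~\ref{frame}.

\section{Linear regression}\label{sec:reg}

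Now the observations are pairs $(X,Y)\in\R^{p+1}$, and both components may be perturbed. The model $\Theta$ is any collection of pairs $\theta=(\beta,Q)$ such that $(X,Y-X^T\beta)$ and $(X,X^T\beta-Y)$ have the same law under $P_\theta=Q$. It may contain all such pairs.

Further assumptions concern only the true distribution. Under $P_{\theta^*}$, let $Y=X^T\beta^*+z$, where $z$ is symmetric, unimodal and independent of $X$, with $\PP(|z|\le\nu)\ge1/2$. Let $\Sigma=\E XX^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and suppose that for some $\kappa>0$,
\begin{equation}\label{sb}
\PP(|v^TX|\ge\kappa\|v\|_\Sigma)\ge\kappa\qquad\text{for all }v .
\end{equation}
This includes the \emph{Gaussian model} $(\beta^*,\Sigma,\nu)$, in which $X\sim\N(0,\Sigma)$ and $z\sim\N(0,\nu^2)$, with $\kappa=1/2$. Define $\alpha_m$ and $\tau_m$ by~\eqref{at}.

\subsection{Upper bound}

\begin{theorem}\label{reg}
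Each of the following holds with probability at least $1-\delta$, with constants depending only on $\kappa$.
\begin{enumerate}
\item[(a)] If $\lambda=\lambda_p>0$, $p+t\le cn$ and $\epsilon\le c\sqrt\lambda$, then the estimator~\eqref{est} satisfies
\[
\sqrt\lambda\,\|\wh\beta-\beta^*\|\le\|\wh\beta-\beta^*\|_\Sigma\lesssim\nu\sqrt{\frac{p+t}n}+\epsilon\Big(1+\|\beta^*\|+\frac\nu{\sqrt\lambda}\Big).
\]
\item[(b)] Suppose every $\beta$ in the model is $k$-sparse, with $1\le k\le p/2$. Use the estimator of Theorem~\ref{sparse}, where $K$ consists of the vectors whose $X$-component is $2k$-sparse. Then (a) holds with $p$ replaced by $k\log(ep/k)$ and with $\lambda=\min\{\|v\|_\Sigma^2:\|v\|=1,\ v\text{ is $2k$-sparse}\}$.
\item[(c)] Suppose every $\beta$ in the model has $\|\beta\|\le R$, where $R\ge1$. With no condition on $p$, $\lambda_p$ or $\epsilon$, the estimator~\eqref{est} satisfies, for all $0\le m\le p$ with $m+t\le cn$,
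\[
\|\wh\beta-\beta^*\|_\Sigma^2\lesssim\nu^2\alpha_m^2+\nu R\tau_m+R^2\tau_m^2 .
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:reg} gives the proof. Parts (a) and (b) require no known bound on $\|\beta^*\|$, $\Sigma$ or $\nu$.

\subsection{Lower bound}

Every term in part (a) is necessary, already in a neighborhood of any given Gaussian model.

\begin{theorem}\label{reglow}
Fix a Gaussian model $(\beta,\Sigma,\nu)$ with $\lambda=\lambda_p>0$, and let $\epsilon\le\sqrt\lambda/4$. Put $r=\nu\sqrt{p/n}+\epsilon(1+\|\beta\|+\nu/\sqrt\lambda)$. For every estimator $\wh\beta$, there is a Gaussian model $(\beta',\Sigma',\nu')$ with
\[
\|\beta'-\beta\|_\Sigma\le2r,\qquad\Sigma/2\preceq\Sigma'\preceq2\Sigma,\qquad\nu'\le2\nu,
\]
and an $\epsilon$-contamination of it, under which $\PP(\|\wh\beta-\beta'\|_\Sigma\ge cr)\ge c$. If $\Sigma=\lambda I_p$ and $\beta$ has at most $k/2$ nonzero entries, where $2\le k\le p/2$, the same holds with $k\log(ep/k)$ in place of $p$ in $r$ and with $\beta'$ $k$-sparse.
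\end{theorem}

The proof is in Appendix~\ref{app:reglow}. For fixed $\delta$, the bound of Theorem~\ref{reg}(a) is $O(r)$ throughout this neighborhood. Hence, under its conditions, the W-GAN is locally minimax optimal in prediction error. It is also optimal in $\ell_2$-error when $\Sigma$ has bounded condition number.

\begin{remark}
Theorems 16 and 17 of~\cite{LL} assert a lower bound of order $\sqrt\epsilon$ on the unsquared error for a fixed isotropic design. Theorem~\ref{reg}(a) shows that this cannot hold as $\epsilon\to0$. The argument in~\cite{LL} bounds the trace formula for $W_2^2$ by $\epsilon$ and then treats the result as a bound on $W_2$.
\end{remark}

\begin{remark}\label{poly}
The order $\sqrt\epsilon$ does arise when eigenvalues can be small. Consider Gaussian models with $\|\beta\|\le1$, $\nu\le1$ and $\lambda_j\le j^{-2a}$, where $a>1/2$, and let $\epsilon\le1/2$ and $p\ge n^{1/(2a+1)}$. For fixed $a$ and $\delta$, Theorem~\ref{reg}(c) with $m\asymp n^{1/(2a+1)}$ gives squared prediction error $O(n^{-2a/(2a+1)}+\epsilon)$. Appendix~\ref{app:reglow} shows that this rate is optimal.
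\end{remark}

\section{Discussion and future work}\label{sec:dis}

The weight bound $B$ in the original W-GAN controls both overfitting and sensitivity to contamination. We assigned the first task to a spectral penalty and the second to the Lipschitz constraint. The resulting estimator adapts to scale, spectrum and contamination level at once.

Our results are statistical. As in~\cite{LL}, they concern a global solution of the minimax problem, and we do not claim that one can be found in polynomial time. We have not computed the constant $C_0$. It would be interesting to find the analogue of Theorem~\ref{wass} for $p>n$, and to identify nonlinear generators for which~\eqref{maina} gives optimal rates in Wasserstein distance.

\appendix

\section{General upper and lower bounds}

We first show that the penalty dominates the sampling error, and then that contamination cannot inflate it by much.

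\subsection{Complexity of the network classes}

Let $\xi_1,\dots,\xi_n$ be independent Rademacher signs, and define
\[
\Rad_n(B)=\E_\xi\sup_{\|w\|\le B,\ b\in\R}\frac1n\sum_i\xi_i\sigma(w^TX_i+b).
\]
Give $\R^n$ the norm $\|s\|/\sqrt n$. For bounded $S\subset\R^n$, let $\gamma(S)$ be the infimum of $\sup_{s\in S}\sum_{j\ge0}2^{j/2}\dist(s,S_j)$ over subsets $S_j\subset S$ with $|S_0|=1$ and $|S_j|\le2^{2^j}$. We use two published facts.
\begin{itemize}
\item The majorizing measure theorem~\cite{T05} states that $\E\sup_{s\in S}n^{-1/2}\sum_ig_is_i\asymp\gamma(S)$ for independent standard Gaussians $g_i$. The upper bound also holds with $\xi_i$ in place of $g_i$.
\item If $A\subset\R^n$ is a linear subspace of dimension at most $m+1$ and $u\in\R^n$, then $\{\sigma(a+u):a\in A\}$ has an $r$-net of size at most $(C/r)^{C(m+1)}$ for $0<r<1$. This is the covering bound for VC-subgraph classes \cite[Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]{VW}.
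\end{itemize}

\begin{lemma}\label{unit}
For every sample, $\Rad_n(B)\lesssim\sqrt{(1+d_n(B))/n}$. If $w$ is restricted to the set $K$ of Theorem~\ref{sparse}, then $\Rad_n(B)\lesssim\sqrt{(1+k+\log N)/n}$.
\end{lemma}

\begin{proof}
Fix an affine subspace $V$ of dimension $m$, and write $X_i=y_i+z_i$, where $y_i$ is the projection onto $V$. Put
\[
A=\{(w^Ty_i+b)_i:w\in\R^p,\ b\in\R\},\qquad U=\{(w^Tz_i)_i:\|w\|\le B\}.
\]
Then $\dim A\le m+1$, and it suffices to bound $\gamma(S)$ for $S=\{\sigma(a+u):a\in A,\ u\in U\}$.

The Gaussian supremum over $U$ has expectation $Bn^{-1/2}\E\|\sum_ig_iz_i\|\le\omega$, where $\omega^2=B^2n^{-1}\sum_i\|z_i\|^2$. Hence there are $U_j\subset U$ with $|U_j|\le2^{2^j}$ and $\sum_j2^{j/2}\dist(u,U_j)\lesssim\omega$ for all $u\in U$.

For each $u\in U_j$, the covering bound provides a net of $\{\sigma(a+u):a\in A\}$ with at most $2^{2^j}$ points and radius $r_j=C2^{-c2^j/(m+1)}$. Let $S_{j+1}$ be the union of these nets, so that $|S_{j+1}|\le2^{2^{j+1}}$, and let $S_0$ be any singleton. Since $\sigma$ is $1/4$-Lipschitz,
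\[
\dist(\sigma(a+u),S_{j+1})\le\tfrac14\dist(u,U_j)+r_j .
\]
Also $\sum_j2^{j/2}r_j\lesssim\sqrt{m+1}$, and $S$ has diameter at most 1. Therefore $\gamma(S)\lesssim\sqrt{m+1}+\omega$. Minimizing over $V$ proves the first claim. In the restricted case the covering numbers are at most $N(C/r)^{C(k+1)}$, and Dudley's entropy integral gives the second.
\end{proof}

\begin{lemma}[after~\cite{GRS}]\label{depth}
We have $\E_\xi\sup_{f\in\D(B,L)}\frac1n\sum_i\xi_if(X_i)\le\Rad_n(B)+\sqrt{2L/n}$.
\end{lemma}

\begin{proof}
Let $Z_l(\xi)\ge0$ be the supremum of $\sum_i\xi_if(X_i)$ over the units of layer $l$, and let $s>0$. The contraction inequality for convex increasing functions of a supremum \cite[(4.20)]{LT} removes the ReLU. The $\ell_1$-constraint then gives
\[
\E e^{sZ_{l+1}}\le\E e^{s\max\{Z_l(\xi),Z_l(-\xi)\}}\le2\E e^{sZ_l}.
\]
By bounded differences, $\E e^{sZ_1}\le\exp(sn\Rad_n(B)+s^2n/2)$. Jensen's inequality yields $\E Z_L\le n\Rad_n(B)+L/s+sn/2$. Take $s=\sqrt{2L/n}$.
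\end{proof}

\begin{lemma}\label{unif}
If $C_0$ is large enough, then with probability at least $1-e^{-t}$ we have $|\E_{P_n}f-\E_Pf|\le\pen(B,L)$ for all $B>0$, $L\ge2$ and $f\in\D(B,L)$. The same holds in the setting of Theorem~\ref{sparse}.
\end{lemma}

\begin{proof}
Let $G(B,L)=\sup_{f\in\D(B,L)}|\E_{P_n}f-\E_Pf|$. Both $G(B,L)$ and $\Rad_n(B)$ are nondecreasing in $B$. Partition the scales into the deterministic intervals
\[
I_j=\{B:j\le\sqrt n\,\E\Rad_n(B)<j+1\},\qquad j=0,1,\dots
\]
For nonempty $I_j$, put $G_{j,L}=\sup_{B\in I_j}G(B,L)$ and $R_j=\inf_{B\in I_j}\Rad_n(B)$. Symmetrization, Lemma~\ref{depth} and monotone convergence give
\[
\sqrt n\,\E G_{j,L}\le2(j+1)+2\sqrt{2L},\qquad\sqrt n\,\E R_j\ge j .
\]
Replacing one observation changes either variable by at most $1/n$. By McDiarmid's inequality, for all $j$ and $L$,
\[
\sqrt n\,G_{j,L}\le2(j+1)+2\sqrt{2L}+\sqrt{t+j+L},\qquad\sqrt n\,R_j\ge j-\sqrt{t+j+2},
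\]
except with probability at most $\sum_{j\ge0}\big(\sum_{L\ge2}e^{-t-j-L}+e^{-t-j-2}\big)\le e^{-t}$. For $B\in I_j$, the second inequality implies $j\le2\sqrt n\,\Rad_n(B)+C\sqrt t$. The first then gives $G(B,L)\lesssim\Rad_n(B)+\sqrt{(L+t)/n}$, and Lemma~\ref{unit} finishes the proof. Neither this argument nor Lemma~\ref{depth} is affected by restricting $w$ to $K$.
\end{proof}

\subsection{Stability of the effective dimension}

By an optimal coupling, we may write $X_i=X_i^*+\Delta_i$, where the pairs $(X_i^*,\Delta_i)$ are i.i.d., $X_i^*\sim P_{\theta^*}$ and $\E\|\Delta_i\|\le\epsilon$.

\begin{lemma}\label{stab}
With probability at least $1-e^{-t}$, there are $\rho_1,\dots,\rho_n\ge0$ with $\sum_i\rho_i\le3\sqrt n\,\epsilon$ such that
\[
d_n(B)\lesssim d_*(B)+t+\sum_i\min\{1,B^2\rho_i^2\}\qquad\text{for all }B>0 .
\]
\end{lemma}

\begin{proof}
Let $\zeta_i\ge0$ be i.i.d.\ with mean at most $M>0$, let $s>0$, and put $a_0=s/(nM)$. The sum $F=\sum_i\min\{1,a_0\zeta_i\}$ satisfies $\E e^F\le e^{(e-1)s}$. So $F\le3s$ with probability at least $1-e^{-s}$, and on this event
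\begin{equation}\label{trunc}
\sum_i\min\{1,a\zeta_i\}\le\max\{1,a/a_0\}F\le3(s+anM)\qquad\text{for all }a>0 .
\end{equation}
The resulting bound is trivial if $M=0$.

First take $\zeta_i=\|\Delta_i\|$, $M=\epsilon$ and $s=t+1$, and set $\rho_i=n^{-1/2}\min\{\|\Delta_i\|,n\epsilon/s\}$. The event $F\le3s$ implies that $\sum_i\rho_i\le3\sqrt n\,\epsilon$, and that $\rho_i=\|\Delta_i\|/\sqrt n$ for all but at most $3s$ indices. Both statements are immediate when $\epsilon=0$.

Next, for each $m$ with $T_m=T_m(P_{\theta^*})<\infty$, let $V_m$ attain the infimum defining $T_m$. It exists by compactness and Fatou's lemma. Apply~\eqref{trunc} with $\zeta_i=\dist(X_i^*,V_m)^2$ and $s=t+m+2$. The failure probabilities so far sum to at most $e^{-t}$.

Enlarge $V_m$ to contain every $X_i$ with $B^2\dist(X_i,V_m)^2>n$. Each such point adds at most one dimension, so
\[
d_n(B)\le m+\sum_i\min\{1,B^2\dist(X_i,V_m)^2/n\}.
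\]
Now use $\dist(X_i,V_m)\le\dist(X_i^*,V_m)+\|\Delta_i\|$ and $\min\{1,(x+y)^2\}\le2\min\{1,x^2\}+2\min\{1,y^2\}$ to obtain
\[
d_n(B)\le m+6(t+m+2+B^2T_m)+6(t+1)+2\sum_i\min\{1,B^2\rho_i^2\}.
\]
Minimize over $m$.
\end{proof}

\subsection{Proofs of Theorems~\ref{main} and~\ref{sparse} and their corollaries}\label{app:main}

\emph{Theorems~\ref{main} and~\ref{sparse}.} The events of Lemmas~\ref{unif} and~\ref{stab} hold together with probability at least $1-2e^{-t}\ge1-\delta$. Lemma~\ref{unif} gives $|\E_{P_n}g-\E_Pg|\le\Pen(g)$ on $\mathcal G$, and the coupling gives $|\E_Pg-\E_{\theta^*}g|\le\Lip(g)\epsilon$. Hence $J(\wh\theta)\le J(\theta^*)\le\epsilon$. Both $\Pen$ and $\Lip$ are absolutely homogeneous, so
\[
|\E_{P_n}g-\E_\theta g|\le\Pen(g)+\Lip(g)\epsilon\qquad\text{for }g\in\mathcal G\text{ and }\theta\in\{\theta^*,\wh\theta\}.
\]
Adding the two inequalities proves~\eqref{maina}, in the restricted setting as well. The bound~\eqref{mainb} follows from Lemma~\ref{stab}, because $\min\{1,x^2\}\le x$ for $x\ge0$.

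\medskip\noindent
\emph{Corollary~\ref{fixed}.} Let $P_n^*$ be the empirical distribution of the $X_i^*$. Apply Lemmas~\ref{unif} and~\ref{stab} to this uncontaminated sample. They give $|\E_{P_n^*}f-\E_{\theta^*}f|\lesssim\sqrt{(d_*(B)+L+t)/n}$ on $\D(B,L)$. By~\eqref{path} and Hoeffding's inequality, with probability at least $1-e^{-2t}$,
\[
\sup_{f\in\D(B,L)}|\E_{P_n}f-\E_{P_n^*}f|\le\frac1n\sum_i\min\Big\{1,\frac{B\|\Delta_i\|}4\Big\}\le\frac{B\epsilon}4+\sqrt{\frac tn}.
\]
By the triangle inequality, the error of the minimizer~\eqref{plain} is at most twice the sum of these two bounds. Finally, $2e^{-t}+e^{-2t}\le\delta$.

\medskip\noindent
\emph{Corollary~\ref{frame}.} For $a_j\ge0$ with $\sum_ja_j^2\le1$, consider $g(x)=\sum_j\pm a_jN_j\sigma(v_j^Tx/N_j+b_j)$. For a unit vector $u$, the Cauchy--Schwarz inequality gives $|u^T\nabla g|\le\frac14\sum_ja_j|u^Tv_j|\le\frac14$. Apply~\eqref{maina} and optimize the signs and biases to get
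\[
\sum_ja_jN_j\big(\disc(v_j/N_j)-2\pen(\|v_j\|/N_j,2)\big)\le\epsilon/2 .
\]
Then maximize over $(a_j)$. \qed

\medskip
For later use, we record that applying~\eqref{new} to a single unit gives, for all $w$ and $m$,
\begin{equation}\label{single}
\disc(w)\lesssim\sqrt{\frac{m+t}n}+\|w\|\bigg(\sqrt{\frac{T_m(P_{\theta^*})}n}+\epsilon\bigg).
\end{equation}
Likewise, Theorem~\ref{sparse} gives $\disc(w)\lesssim\sqrt{(k+\log N+t)/n}+\|w\|\epsilon$ for $w\in K$.

\subsection{Proof of Theorem~\ref{lower}}\label{app:lower}

The following bump function is used here and in the later appendices:
\[
\varphi(x)=\sigma(x+1)-\sigma(x-1)=\frac{\sinh1}{\cosh x+\cosh1}.
\]
It is even and $1/4$-Lipschitz. Differentiating and using $\sinh x\ge x$ for $x\ge0$, we find
\begin{equation}\label{bump}
\varphi(x)-\varphi(y)\ge h(M)(y^2-x^2)\quad\text{for }|x|\le|y|\le M,\qquad h(M)=\frac{\sinh1}{2(\cosh M+\cosh1)^2}.
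\end{equation}

\begin{lemma}\label{oned}
Let $S$ be symmetric and not almost surely zero. There is $c_S>0$ such that, for $|a|\le1$ and $s,s'\in[0,1]$,
\[
\zeta:=\sup_b|\E\sigma(a+s'S+b)-\E\sigma(sS+b)|\ge c_S\big(|a|+|s'^2-s^2|\big).
\]
\end{lemma}

\begin{proof}
By symmetry, $\E\sigma(s'S)=\E\sigma(sS)=1/2$. The choice $b=-a$ therefore gives
\[
\zeta\ge|\E[\sigma(sS)-\sigma(sS-a)]|\ge|a|\,\E\sigma'(|S|+1).
\]
The choices $b=\pm1$ give $|\E\varphi(s'S)-\E\varphi(sS)|\le2\zeta+|a|/4$. By~\eqref{bump}, the left side is at least $|s'^2-s^2|\,\E[S^2h(|S|)]$.
\end{proof}

It suffices to prove the two terms of Theorem~\ref{lower} separately. Let $A=(\Sigma+B^{-2}I_p)^{-1}$. Given $x=\mu'-\mu\ne0$, the vector $w=Ax/\|x\|_A$ satisfies $\|w\|\le B$, $\|w\|_\Sigma\le1$ and $w^Tx=\|x\|_A$. Divide $w$ by $\max\{1,\|x\|_A\}$ and apply Lemma~\ref{oned}. This shows that some $f\in\D(B,2)$ separates $\N(\mu,\Sigma)$ from $\N(\mu',\Sigma)$ by at least $c\min\{1,\|x\|_A\}$.

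Draw $\mu\sim\N(0,\Sigma/n)$, draw uncontaminated data from $\N(\mu,\Sigma)$, and draw $\mu'$ independently from the posterior. The posterior covariance is $\Sigma/(2n)$, so $x\sim\N(0,\Sigma/n)$ and
\[
\E\|x\|_A^2=\frac1n\sum_j\frac{B^2\lambda_j}{1+B^2\lambda_j}\ge\frac d{2n}.
\]
Since $\E\|x\|_A^4\le3(\E\|x\|_A^2)^2$, the Paley--Zygmund inequality gives $\|x\|_A^2\ge d/(4n)$ with probability at least $1/12$. On this event, $\wh P$ has error at least $c\min\{1,\sqrt{d/n}\}$ for one of the two means. The pairs $(\wh P,\mu)$ and $(\wh P,\mu')$ have the same law, so this happens for $\mu$ with probability at least $1/24$.

For the second term, let $Q=\frac12\delta_0+\frac12\N(0,2\Sigma)$, and let $Q'$ be its translate by $\epsilon$ in the first coordinate. Both have covariance $\Sigma$. The function $\sigma(Bx_1)$ separates them by at least $\frac12(\sigma(B\epsilon)-\frac12)\ge c\min\{1,B\epsilon\}$. Data from $P=Q$ are admissible for both. So for one of them, the error is at least half the separation with probability at least $1/2$. We call this last step the \emph{two-point argument}; it is the modulus of continuity bound of~\cite{DL,LL}. \qed

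\section{Proofs for location and covariance estimation}

The upper bounds in this appendix hold on the events of Lemmas~\ref{unif} and~\ref{stab}.

\subsection{Proof of Theorem~\ref{dir}}\label{app:dir}

Suppose $e(v)>0$, and put $N_v=\|v\|_\Sigma+e(v)$. Let
\[
a=v^T(\wh\mu-\mu)/N_v,\qquad s=\|v\|_\Sigma/N_v,\qquad s'=\|v\|_{\wh\Sigma}/N_v .
\]
Then $|a|+s+|s'-s|=1$. Hence $|a|,s,s'\le1$ and $s+s'\ge\max\{s,|s'-s|\}\ge(1-|a|)/2$. It follows that $|a|+|s'^2-s^2|\ge(|a|+|s'-s|)/2$, and Lemma~\ref{oned} yields
\begin{equation}\label{edisc}
e(v)\lesssim N_v\disc(v/N_v).
\end{equation}
By~\eqref{single}, the right side is at most $C\alpha_m(\|v\|_\Sigma+e(v))+C\tau_m\|v\|$. When $m+t\le cn$, the term containing $e(v)$ can be moved to the left. \qed

\subsection{Proof of Theorem~\ref{wass}}\label{app:wass}

Write $\bu(A,A')=W_2(\N(0,A),\N(0,A'))$. The identity below is the Fuchs--Caves description of the Bures distance~\cite{FC}.

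\begin{lemma}\label{fc}
We have $\bu(A,A')^2=\max\sum_j(\|u_j\|_A-\|u_j\|_{A'})^2$, where the maximum is over orthonormal bases $(u_j)$. Moreover, $W(\N(0,A),\N(0,A'))\ge\sqrt{2/\pi}\,\bu(A,A')$.
\end{lemma}

\begin{proof}
Projecting any coupling onto the $u_j$ shows that $\bu^2$ dominates the sum. If $A$ is invertible, then $A'=\Gamma A\Gamma$ for some $\Gamma\succeq0$. In an eigenbasis of $\Gamma$, the sum equals the cost of the coupling $(X,\Gamma X)$. Singular $A$ follows by continuity. For the second claim, test with $\sum_ja_j|u_j^Tx|$, which is 1-Lipschitz when $\sum_ja_j^2\le1$.
\end{proof}

We have $W_2(P_{\wh\theta},P_{\theta^*})^2=\|\wh\mu-\mu\|^2+\bu(\Sigma,\wh\Sigma)^2$, and Theorem~\ref{dir} with $m=0$ bounds the first term. For the second, we construct a family of directions adapted to the spectrum of $\Sigma$ and apply Corollary~\ref{frame} to it.

\medskip\noindent
\emph{Step 1: a triangular coupling.} Let $\bar\Sigma=(\Sigma+\wh\Sigma)/2$. For $s,s'\ge0$ we have $|s'-s|\le4|\sqrt{(s^2+s'^2)/2}-s|$. So Lemma~\ref{fc} gives $\bu(\Sigma,\wh\Sigma)\le4\bu(\Sigma,\bar\Sigma)$.

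Choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and let $r$ be its rank. A subscript $[q]$ denotes the leading $q\times q$ block. Put $M=\Sigma_{[r]}^{-1/2}\wh\Sigma_{[r]}\Sigma_{[r]}^{-1/2}$, and write $(I+M)/2=HH^T$, where $H$ is lower triangular with positive diagonal. Couple the first $r$ coordinates of the two Gaussians as $\Sigma_{[r]}^{1/2}G$ and $\Sigma_{[r]}^{1/2}HG$, with $G$ standard normal. Then
\begin{equation}\label{coup}
\bu(\Sigma,\bar\Sigma)^2\le\sum_{j\le r}\lambda_j\|\operatorname{row}_j(H-I)\|^2+\frac12\sum_{j>r}\wh\Sigma_{jj}.
\end{equation}
Let $\ell$ range over the integer powers of 2 in $(\lambda_r/2,\lambda_1]$, with no such $\ell$ if $r=0$. Let $q(\ell)=\#\{j:\lambda_j\ge\ell\}$. For $j\le r$ we have $\lambda_j/2\le\sum_{\ell\le\lambda_j}\ell\le2\lambda_j$. Since $H$ is triangular, the first sum in~\eqref{coup} is at most $2\sum_\ell\ell\,\|H_{[q(\ell)]}-I\|_F^2$.

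Fix $\ell$ and $q=q(\ell)$. Let $M_{[q]}$ have orthonormal eigenvectors $u_k$ and eigenvalues $y_k^2$, with $y_k\ge0$. Then $H_{[q]}H_{[q]}^T$ has eigenvalues $x_k=(1+y_k^2)/2$. As in Talagrand's proof of the Gaussian transport inequality~\cite{T96}, we use $\tr H_{[q]}\ge q+\log\det H_{[q]}$ to get
\begin{equation}\label{chol}
\|H_{[q]}-I\|_F^2\le\sum_k(x_k-1-\log x_k)\le\sum_k\frac{(x_k-1)^2}{x_k}\le\sum_k(y_k-1)^2 .
\end{equation}

\medskip\noindent
\emph{Step 2: the directions.} At level $\ell$, take the $q$ vectors $v=\sqrt{\ell/2}\,\Sigma_{[q]}^{-1/2}u_k$, padded with zeros. They satisfy $\|v\|_\Sigma^2=\ell/2$ and $\|v\|_{\wh\Sigma}^2=y_k^2\ell/2$, and their outer products sum to $(\ell/2)\Sigma_{[q]}^{-1}$. Let $\mathcal V$ consist of these vectors, over all levels, together with the last $p-r$ coordinate vectors. By Step 1,
\begin{equation}\label{V}
\sum_{v\in\mathcal V}vv^T\preceq I_p,\qquad\sum_{v\in\mathcal V}\|v\|_\Sigma^2\le\tr\Sigma,\qquad\bu(\Sigma,\bar\Sigma)^2\le4\sum_{v\in\mathcal V}e(v)^2 .
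\end{equation}
For $x\ge0$, splitting the levels at $x$ also gives
\begin{equation}\label{split}
\sum_{v\in\mathcal V}\min\{\|v\|_\Sigma^2,x\|v\|^2\}\le\sum_{j\le r}\bigg(\sum_{\ell\le\min\{x,\lambda_j\}}\frac\ell2+x\sum_{x<\ell\le\lambda_j}\frac\ell{2\lambda_j}\bigg)\le2\sum_j\min\{x,\lambda_j\}.
\end{equation}

\medskip\noindent
\emph{Step 3: summing the errors.} Let $\wh\lambda_i$ be the covariance eigenvalues of $P_n$. Apply Corollary~\ref{frame} to those $v\in\mathcal V$ with $e(v)>0$, at the scales $N_v$, and use~\eqref{edisc}. We obtain numbers $\epsilon_v$ with $\sum_v\epsilon_v^2\le\epsilon^2/4$ such that, for every $m\le p$,
\[
e(v)^2\lesssim\frac1n\Big((\|v\|_\Sigma+e(v))^2(m+t)+\|v\|^2\sum_{i>m}\wh\lambda_i\Big)+\epsilon_v^2 .
\]
Since $p+t\le cn$, we can absorb $e(v)$ into the left side. Minimizing over $m$ separately for each $v$ gives
\[
e(v)^2\lesssim\frac1n\Big(t\|v\|_\Sigma^2+\sum_i\min\{\|v\|_\Sigma^2,\wh\lambda_i\|v\|^2\}\Big)+\epsilon_v^2 .
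\]
Sum over $v$, using~\eqref{V} and~\eqref{split}, and then apply Lemma~\ref{stab}:
\begin{align*}
\bu(\Sigma,\wh\Sigma)^2&\lesssim\frac1n\Big(t\tr\Sigma+\sum_{j\le r}\lambda_j\,d_n(\lambda_j^{-1/2})\Big)+\epsilon^2\\
&\lesssim\frac1n\Big(t\tr\Sigma+\sum_{i,j}\min\{\lambda_i,\lambda_j\}+\sum_{i,j}\min\{\rho_i^2,\lambda_j\}\Big)+\epsilon^2 .
\end{align*}
Put $\Lambda=\sum_jj\lambda_j$. The first double sum equals $\sum_j(2j-1)\lambda_j\le2\Lambda$. For the second, $\lambda_j\le2\Lambda/j^2$ implies
\[
\sum_j\min\{\rho^2,\lambda_j\}\le\int_0^\infty\min\{\rho^2,2\Lambda/x^2\}\,dx=2\rho\sqrt{2\Lambda}.
\]
As $\sum_i\rho_i\le3\sqrt n\,\epsilon$, the second double sum contributes at most $C\epsilon\sqrt{\Lambda/n}\le C(\epsilon^2+\Lambda/n)$. \qed

\subsection{Proof of Theorem~\ref{wasslow}}\label{app:wasslow}

The term $\epsilon$ follows from the two-point argument, applied to a shift of the mean. For the other term, we use uncontaminated centered Gaussians and work in an eigenbasis of $\Sigma_0$.

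Split the coordinates into blocks $\{j\le p:2^k\le j<2^{k+1}\}$. Let $q_k$ be the size of block $k$ and $\ell_k$ its smallest eigenvalue. Block $0$ contributes $q_0^2\ell_0$ to $\sum_jj\lambda_j$, and block $k+1$ contributes at most $8q_k^2\ell_k$. Hence $\Lambda':=\sum_kq_k^2\ell_k\ge\frac19\sum_jj\lambda_j$. Blocks with $\ell_k=0$ are given zero covariance and ignored.

For each $q$, there is a set $\mathcal A_q$ of at least $\max\{2,e^{cq^2}\}$ symmetric $q\times q$ sign matrices with spectral norms at most $C\sqrt q$ and pairwise Frobenius distances at least $cq$. Indeed, a uniformly random symmetric sign matrix has expected norm $O(\sqrt q)$, so at least half of these matrices satisfy the norm bound. For large $q$, select greedily among them, bounding the size of Hamming balls by Hoeffding's inequality. For bounded $q$, take a pair $\pm A$.

Give block $k$ the covariance $\frac{\ell_k}2(I+c_1A_k/\sqrt n)$, where the $A_k\in\mathcal A_{q_k}$ are independent and uniform. For small $c_1$, its eigenvalues lie in $[\ell_k/4,3\ell_k/4]$, so the resulting block-diagonal matrix satisfies $\Sigma\preceq\Sigma_0$. By Lemma~\ref{fc}, two distinct choices for block $k$ have $\bu^2\asymp q_k^2\ell_k/n$. Their $n$-sample Kullback--Leibler divergence is $O(c_1^2q_k^2)$. The other blocks carry no information about $A_k$. Hence, for small $c_1$, any estimate of $A_k$ is wrong with probability at least $1/4$, by Fano's inequality or, for bounded $q_k$, by Le Cam's inequality \cite[Chapter 15]{Wai}.

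Let $\widetilde P$ be a member of this finite family closest to $\wh P$ in $W$. Since $W_2^2$ is additive over blocks, $\E W_2(\widetilde P,P^*)^2\ge c\Lambda'/n$, while $W_2(\widetilde P,P^*)^2\le C\Lambda'/n$ always. So $W_2(\widetilde P,P^*)^2\gtrsim\Lambda'/n$ with probability at least $c$. Finally, Lemma~\ref{fc} gives $2W(\wh P,P^*)\ge W(\widetilde P,P^*)\ge\sqrt{2/\pi}\,W_2(\widetilde P,P^*)$. \qed

\section{Proofs for linear regression}

\subsection{Proof of Theorem~\ref{reg}}\label{app:reg}

Constants in this proof may depend on $\kappa$. The span of the $Y$-axis and the top $m$ eigenvectors of $\Sigma$ shows that $T_{m+1}(P_{\theta^*})\le\sum_{j>m}\lambda_j$. Thus~\eqref{single} gives $\disc(w)\lesssim\alpha+\tau\|w\|$ with $(\alpha,\tau)=(\alpha_m,\tau_m)$.

Let $\Delta=\wh\beta-\beta^*$ and $s=\|\Delta\|_\Sigma$, and assume $s>0$. Define
\[
\gamma=\frac1{\nu+2s},\qquad U=\frac{X^T\Delta}s,\qquad\wh z=Y-X^T\wh\beta,\qquad g=\varphi(U+\gamma\wh z)-\varphi(U-\gamma\wh z).
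\]
The symmetry imposed on the model gives $\E_{\wh\theta}g=0$. The function $g$ is a signed sum of four sigmoid units, so
\begin{equation}\label{gup}
\E_{\theta^*}g\lesssim\alpha+\tau\Big(\frac{\|\Delta\|}s+\gamma(1+\|\wh\beta\|)\Big).
\end{equation}
Under $P_{\theta^*}$ we have $\wh z=z-sU$. In terms of the even function $\psi(x)=\E\varphi(x+\gamma z)$,
\[
\E_{\theta^*}g=\E\big[\psi((1-\gamma s)U)-\psi((1+\gamma s)U)\big].
\]

We now bound this from below. By Khintchine's representation of symmetric unimodal laws, $\gamma z$ is distributed as $AV$, where $V$ is uniform on $[-1,1]$ and $A\ge0$ is independent of $V$. Since $\gamma\nu\le1$, we have $\frac12\le\PP(|AV|\le1)\le\PP(A\le4)+\frac14\PP(A>4)$, and so $\PP(A\le4)\ge1/3$. For $x\ge0$,
\[
-\psi'(x)=\E\,\frac{\varphi(x-A)-\varphi(x+A)}{2A}\ge\frac23\,h(x+4)\,x .
\]
Here we used~\eqref{bump}, and the quotient is read as $-\varphi'(x)$ when $A=0$. In particular, $\psi$ decreases on $[0,\infty)$. By~\eqref{sb} and Chebyshev's inequality, $\PP(\kappa\le|U|\le\sqrt{2/\kappa})\ge\kappa/2$. As $\gamma s\le1/2$, restricting to this event gives $\E_{\theta^*}g\gtrsim\gamma s$.

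Combine this with~\eqref{gup} and multiply by $s/\gamma$:
\[
s^2\lesssim\alpha s(\nu+2s)+\tau\|\Delta\|(\nu+2s)+\tau s(1+\|\beta^*\|+\|\Delta\|).
\]
When $\alpha\le c$, Young's inequality yields
\begin{equation}\label{master}
s^2\lesssim\nu^2\alpha^2+\nu\tau\|\Delta\|+\tau^2(1+\|\beta^*\|+\|\Delta\|)^2 .
\end{equation}

For (a), take $m=p$, so that $\tau=\epsilon$. Substitute $\|\Delta\|\le s/\sqrt\lambda$, absorb the term $\epsilon^2s^2/\lambda$, and solve the quadratic inequality for $s$. For (b), the $X$-components of the weights of $g$ are supported on the union of the supports of $\wh\beta$ and $\beta^*$, so these weights lie in $K$. The set $K$ is a union of $\binom p{2k}$ subspaces of dimension $2k+1$. Hence~\eqref{master} holds with $\alpha^2=(k\log(ep/k)+t)/n$ and $\tau=\epsilon$, and we finish as in (a). For (c), substitute $\|\beta^*\|\le R$ and $\|\Delta\|\le2R$ in~\eqref{master}. \qed

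\subsection{Proof of Theorem~\ref{reglow}}\label{app:reglow}

It suffices to treat the three terms of $r$ separately.

\medskip\noindent
\emph{The term $\nu\sqrt{p/n}$.} Assume $\nu>0$, keep $\Sigma$ and $\nu$ fixed, and use no contamination. The $n$-sample Kullback--Leibler divergence between coefficients $\beta_1$ and $\beta_2$ is $n\|\beta_1-\beta_2\|_\Sigma^2/(2\nu^2)$. The $\|\cdot\|_\Sigma$-ball of radius $c\nu\sqrt{p/n}$ about $\beta$ contains $2^p$ points separated by half its radius. Fano's inequality, or Le Cam's for bounded $p$, gives the claim. In the sparse case, use instead a $c$-separated set of $\lfloor k/2\rfloor$-sparse unit vectors with log-cardinality at least $ck\log(ep/k)$ \cite[Chapter 15]{Wai}, scaled in the same way.

\medskip\noindent
\emph{The term $\epsilon(1+\|\beta\|)$.} Let $a^2=1+\|\beta\|^2$, and let $\Delta$ be a multiple of a coordinate vector with $\|\Delta\|_\Sigma=\epsilon a$. Set
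\[
(X',Y')=(X,Y)+\frac{X^T\Delta}{a^2}\,(-\beta,1).
\]
The mean displacement is $\E|X^T\Delta|/a\le\epsilon$. Put $\varrho=\beta^T\Delta/a^2$, so that $|\varrho|\le\epsilon/\sqrt\lambda\le1/4$. Then $Y'-X'^T\beta=z+X^T\Delta$ and $X'^T\Delta=(1-\varrho)X^T\Delta$. Hence $(X',Y')$ follows a Gaussian model with $\nu'=\nu$ and $\beta'=\beta+\Delta/(1-\varrho)$. We have $\frac45\epsilon a\le\|\beta'-\beta\|_\Sigma\le\frac43\epsilon a$. Also $|\|u\|_{\Sigma'}-\|u\|_\Sigma|\le\epsilon\|u\|\le\|u\|_\Sigma/4$ for all $u$. The new model therefore lies in the stated neighborhood, and the two-point argument applies.

\medskip\noindent
\emph{The term $\epsilon\nu/\sqrt\lambda$.} This term is at most $\nu/4$. If $\epsilon\|\beta\|\ge\nu/2$, it is dominated by the previous one, so assume $\epsilon\|\beta\|<\nu/2$. Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$, taken to be a coordinate vector in the sparse case. Set
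\[
X'=X+\frac{\epsilon z}\nu\,v,\qquad Y'=Y .
\]
The mean displacement is at most $\epsilon$, and $\Sigma'=\Sigma+\epsilon^2vv^T$. Moreover, $Y'-X'^T\beta=\vartheta z$, where $\vartheta=1-\epsilon\beta^Tv/\nu\in[\frac12,\frac32]$. Regressing $\vartheta z$ on $X'$ shows that $(X',Y')$ follows a Gaussian model with
\[
\beta'=\beta+\frac{\vartheta\epsilon\nu}{\lambda+\epsilon^2}\,v,\qquad\nu'\le\vartheta\nu .
\]
Thus $\|\beta'-\beta\|_\Sigma$ lies between $\frac8{17}$ and $\frac32$ times $\epsilon\nu/\sqrt\lambda$, and the two-point argument applies again. \qed

\medskip\noindent
\emph{Optimality in Remark~\ref{poly}.} Take $\Sigma=\operatorname{diag}(j^{-2a})$, $\beta=0$ and $\nu=1$, and run the packing argument on the first $m=\lfloor n^{1/(2a+1)}\rfloor$ coordinates. The packing has Euclidean radius at most $cm^a\sqrt{m/n}\le1$, and it gives squared error of order $m/n$. Next take $\Sigma=\epsilon vv^T$ for a unit vector $v$, with $\beta=0$ and $\nu=1$, and set $X'=X+\epsilon zv$ and $Y'=Y$. The new model has $\Sigma'=(\epsilon+\epsilon^2)vv^T$, $\beta'=v/(1+\epsilon)$ and $\nu'\le1$. Both models belong to the class, and $\|\beta'\|_{\Sigma'}^2\ge\|\beta'\|_\Sigma^2\ge\epsilon/4$. The two-point argument gives squared error of order $\epsilon$.

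\end{document}
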